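# Bilinear Games and the Boundary of Tractability for Robust Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust bandit, a hypothesis constrains the environment without determining it. Kosoy and Pathak recently gave a polynomial-time learner with $\tilde O(\sqrt T)$ regret for affine constraints on Euclidean balls. They also showed that the problem is NP-hard once constraints may multiply arm coordinates by outcome coordinates. We determine which products can be allowed. Given a linear space of permitted products, let $g$ be the largest $n$ such that the space restricts onto all $n\times n$ bilinear games. We show that, under the randomized Exponential Time Hypothesis, the best worst-case exponent in the running time of learning is $\Theta(g^2)$. Unless $\mathrm{NP}=\mathrm{RP}$, a class of spaces closed under linear substitutions is tractable exactly when $g$ is bounded on it. If the permitted products need not form a linear space, one product of two unknown linear forms already makes learning NP-hard. In all our hard instances, planning is easy.

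## 1 Introduction

An agent that shares its environment with other agents can rarely afford a complete model of it. This has motivated the search for efficient learning without realizability, in particular as part of a mathematical approach to AI alignment [4]. Robust bandits [2, 3] offer one formulation. Each hypothesis states some constraints on the environment, an adversary controls everything else, and the learner competes with the reward that the true constraints guarantee.

Kosoy and Pathak [1] studied the computational cost of this guarantee. They found an efficient learner when arms and outcomes lie in Euclidean balls, the reward is linear, and the expected outcome $y$ at arm $x$ obeys unknown equations $Cy+Bx+d=0$. They proved NP-hardness for trilinear constraints, which contain products $x_iy_j$, and suggested that the affine case lies at the boundary of tractability.

Two questions remain. First, many classes lie between allowing no products and allowing all of them. How far does the positive result extend? Second, the hardness proof for balls shows that *planning* with a known hypothesis is hard. The one example in [1] that separates learning from planning has a combinatorial arm set, a polytope of outcomes and a bilinear reward. Can learning be hard in its own right on balls with a linear reward?

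**Our results.** The answer to both questions comes from bilinear zero-sum games. A known game can be solved by convex programming. Yet an opponent who sees the learner's move can hold an efficient learner to linear regret in an unknown game (Section 4).

Among linear spaces of products, these games are the only obstruction. If a space does not contain all games of size $g+1$, then regret $\tilde O(\sqrt T)$ is attainable in polynomial time with exponent $O(g^2+1)$ (Section 6). The setting of [1] is the case $g=0$. We prove a matching lower bound of $\Omega(g^2)$ on the exponent (Section 5). Finally, we show that bounding the rank of each individual constraint does not help (Section 7).

## 2 Setting

Let $X\subseteq\mathbb R^{d_X}$ and $D\subseteq\mathbb R^{d_D}$ be the Euclidean unit balls of arms and outcomes. The reward is $r(x,y)=a^Tx+b^Ty$, with $\|a\|,\|b\|\le1$. A hypothesis $h$ assigns a nonempty compact convex set $K_h(x)\subseteq D$ to every arm.

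The true hypothesis $h^\star$ is an unknown member of a known class $H$. In round $t$, the learner plays $x_t$. The adversary sees $x_t$ and the history, and chooses a distribution on $D$ with mean in $K_{h^\star}(x_t)$. The learner observes a sample $y_t$ from it. Put

$$v_h(x)=\min_{y\in K_h(x)}r(x,y),\qquad V^\star=\max_{x\in X}v_{h^\star}(x),\qquad R_T=TV^\star-\mathbb E\sum_{t=1}^Tr(x_t,y_t).$$

**Computational tractability.** A learner is a possibly randomized algorithm that receives $T$ and a description $\phi$ of the instance. Arms and observed outcomes are rational. We count bit operations as a function of
$$L=|\phi|+T+\ell,$$
where $\ell$ bounds the bit length of the observed outcomes. Time bounds must hold on every history. Following [1], a learner is *efficient* if it runs in time $\operatorname{poly}(L)$ and has $R_T\le\operatorname{poly}(|\phi|)T^{1-\alpha}$ for a fixed $\alpha>0$.

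### 2.1 Robust Bandits with Interactions

An *interaction space* is a subspace $\mathcal A\subseteq\mathbb R^{d_X\times d_D}$ with a rational basis. It determines the space $\mathcal F$ of permitted constraints

$$f(x,y)=c+\theta^Tx+\beta^Ty+x^TMy,\qquad M\in\mathcal A,$$

where $c,\theta,\beta$ are arbitrary. Write $q=\dim\mathcal F$ and $\|f\|_\infty=\max_{X\times D}|f|$. A hypothesis imposes any number of these constraints. We identify it with their span $h\subseteq\mathcal F$, and set
$$K_h(x)=\{y\in D:f(x,y)=0\text{ for all }f\in h\}.$$

The class $H$ consists of all *$\kappa$-regular* hypotheses. These are the ones for which every $K_h(x)$ is nonempty and

$$\operatorname{dist}(y,K_h(x))\le\kappa\max_{f\in h,\ \|f\|_\infty\le1}|f(x,y)|\qquad\text{for all }x\in X,\ y\in D. \tag{1}$$

This condition plays the roles of both the transversality constant and the condition number in [2]. For affine constraints with transversality constant $S$, the first proof in [1, Appendix A] gives (1) with $\kappa=2(1+S^{-1})$. Thus $\mathcal A=\{0\}$ covers the tractable setting of [1], after rescaling. The description $\phi$ lists $a$, $b$ and a basis of $\mathcal A$, and gives the integers $d_X,d_D,\kappa$ in unary.

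A *substitution* replaces $\mathcal A$ by $A^T\mathcal AB=\{A^TMB:M\in\mathcal A\}$, for rational matrices $A,B$ with $d_X$ and $d_D$ rows. This is what happens to the constraints when arms and outcomes range over ellipsoids, possibly of lower dimension, and we parameterize these by unit balls.

The **game dimension** $g(\mathcal A)$ is the largest $n\ge0$ such that some substitution turns $\mathcal A$ into $\mathbb R^{n\times n}$. It is at most $\sqrt{\dim\mathcal A}$, and at most the largest rank of a matrix in $\mathcal A$. For example, it is bounded for the span of a few matrices of arbitrary rank. It is also bounded for the space of all matrices supported on a few fixed rows and columns.

Our main results follow. The randomized Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, no bounded-error algorithm solves $n$-variable 3SAT in time $O(2^{\delta n})$.

**Theorem 1 (lower bound).** *Assume the randomized ETH. For all $\alpha\in(0,1)$ and $\gamma\ge1$ there is $c_0>0$ such that the following holds for every sufficiently large $g$. No learner for the interaction spaces of game dimension at most $g$ has both regret $O(|\phi|^\gamma T^{1-\alpha})$ and running time $O(L^{c_0g^2})$. The constants inside $O(\cdot)$ may depend on $g$.*

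**Theorem 2 (matching learner).** *One deterministic learner achieves $R_T=O(\kappa q\sqrt T\log^2(2T))$ on every instance, in time $L^{O(g(\mathcal A)^2+1)}$.*

**Theorem 3 (dichotomy).** *Let $\mathcal C$ be a class of interaction spaces closed under substitutions. If $\mathbb R^{n\times n}\notin\mathcal C$ for some $n$, then $\mathcal C$ has an efficient learner with regret $\tilde O(\sqrt T)$. Otherwise it has no efficient learner, unless $\mathrm{NP}=\mathrm{RP}$.*

In the first case of Theorem 3, every member of $\mathcal C$ has game dimension below $n$, so Theorem 2 applies. The second case follows from Theorem 8 below. All our lower bounds use $\kappa=6$ and hypotheses with a single constraint.

We use regularity through the following formula.

**Lemma 4.** *For $h\in H$ and $x\in X$,*
$$v_h(x)=\max_{f\in h,\ \|f\|_\infty\le\kappa}\ \min_{y\in D}\,(r+f)(x,y).$$

*Proof.* By (1) and $\|b\|\le1$, every $y\in D$ satisfies
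$$\max_f\,(r+f)(x,y)\ge r(x,y)+\operatorname{dist}(y,K_h(x))\ge v_h(x).$$
Equality holds when $y$ minimizes the reward on $K_h(x)$. The minimax theorem exchanges the minimum over $y$ with the maximum over $f$. ∎

In particular, $v_h$ is continuous and attains its maximum.

## 3 Related work

**Robust bandits.** Kosoy [2] introduced the model, and Appel and Kosoy [3] extended it and improved the regret bounds. Neither paper bounds running time. The closest work is [1]. Our learner takes its penalized score, stopping rule and determinant argument from Algorithm 2 there. The new part of Theorem 2 is the maximization of that score in the presence of interactions.

**Games with bandit feedback.** O'Donoghue, Lattimore and Osband [5] and Ito et al. [6] bound regret against maximin values in matrix games and bilinear games. Their players move simultaneously. In that case a bilinear game on balls can be learned efficiently by adversarial linear bandit algorithms [7]. In a robust bandit, the adversary moves second.

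**Hardness of learning.** Dani, Hayes and Kakade [8] showed that computing an optimistic arm can be NP-hard, which by itself does not exclude other learners. To exclude all learners, we simulate the environment without knowing a solution until the learner finds one. This strategy appears in [1, Appendix C.5], and earlier in reinforcement learning [9]. Our contribution is to carry it out for one bilinear constraint on balls.

**Tensor ranks.** Lemma 10 says that $\mathcal A$, viewed as a tensor, has slice rank $O(g^2+1)$. Chen and Ye [10] proved that slice rank is at most quadratic in subrank, which gives $O(g^4+1)$ when applied directly. Their completeness index [11] is closely related to game dimension. We claim no novelty for the existence of such decompositions, and include a proof because we need the quadratic bound in algorithmic form. Its method, differentiating a polynomial identity, is familiar from [12, 13].

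## 4 Warmup: Hiding a Bilinear Game

In all our hard instances, we write $y=(u,s)\in\mathbb R^m\times\mathbb R$ and take the reward to be $s$. A *game* is a function $G(x,u)$ that is affine in each argument and satisfies $|G|\le1/2$ on the two unit balls. The hypothesis $h_G$ is the single constraint
$$s=G(x,u).$$
One can think of $u$ as the opponent's move.

**Lemma 5.** *Every $h_G$ is $6$-regular. Given a rational $G$, an $\eta$-optimal arm can be computed in time polynomial in the size of $G$ and $1/\eta$.*

*Proof.* Let $f=s-G$, so that $1\le\|f\|_\infty\le3/2$. The set $K_{h_G}(x)$ contains $(0,G(x,0))$.

Suppose $f(x,y)=\delta>0$, and move $y$ toward $(0,-1)$, where $f\le-1/2$. We reach a zero of $f$ within a fraction $2\delta$ of a segment of length at most $2$. If $f(x,y)<0$, use $(0,1)$ instead. Hence $\operatorname{dist}(y,K_{h_G}(x))\le4|f(x,y)|$, which gives (1) with $\kappa=6$.

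For every $\mu$, the quantity $\min_y(r+\mu f)(x,y)$ is at most $v_{h_G}(x)$. By Lemma 4, equality holds for some $|\mu|\le6$. For fixed $\mu$, this quantity is an affine function of $x$ minus the norm of an affine function, so it is concave. We maximize it over $X$ for each $\mu$ in a grid of $O(1/\eta)$ points. ∎

Fix $\epsilon\le1/4$ with $1/\epsilon$ a positive integer. A *stalling rule* is a deterministic algorithm that, given an arm $x$, either stops or returns a rational $u$ with $\|u\|\le1-\epsilon$. The rule *hides* a game $G$ if:

1. $G(x,u)=0$ whenever the rule returns $u$ on input $x$;
2. some arm $x^*$ has $G(x^*,u)\ge\epsilon$ for all $\|u\|\le1$.

We run a learner against a rule as follows. When the rule returns $u$, we round each coordinate randomly and without bias to an adjacent multiple of $\epsilon/m$. We show the learner the resulting outcome $(\tilde u,0)$. It lies in $D$ and has $O(m\log(m/\epsilon))$ bits. This simulation does not require knowing any hidden game.

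**Lemma 6.** *Suppose the rule hides $G$, and the learner guarantees $R_T\le\epsilon T/4$ when $h^\star=h_G$. Then the rule stops within $T$ rounds with probability at least $1/2$.*

*Proof.* We extend the simulation to a legal adversary for $h_G$. At an arm where the rule returns $u$, the mean outcome is $(u,0)\in K_{h_G}(x)$. The reward is $0$, while $V^\star\ge\epsilon$.

At an arm where the rule stops, choose a mean in $K_{h_G}(x)\cap\operatorname{int}D$ with reward at most $V^\star+\epsilon/4$. One exists because $K_{h_G}(x)$ is convex and contains the interior point $(0,G(x,0))$ of $D$. Any interior point is the mean of a distribution on finitely many rational points of $D$.

Against this adversary,
$$\epsilon T/4\ \ge\ R_T\ \ge\ \epsilon T\Pr[\text{the rule never stops}]-\epsilon T/4.\qquad∎$$

To run the simulation with fair coins, approximate each rounding probability to within $1/(6mT)$. The stopping probability is then at least $1/3$.

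The next lemma constructs stalling rules by least squares.

**Lemma 7.** *Let $P(\tau,x)\in\mathbb R^m$ have rational coefficients and be affine in each of $\tau\in\mathbb R^k$ and $x$. Put*
$$G_\tau(x,u)=\epsilon+u^TP(\tau,x).$$
*There is a polynomial-time stalling rule with the following properties.*

*(a) It hides $G_\tau$ whenever $P(\tau,\cdot)$ has a zero in $X$ and has norm at most $1/4$ on $X$.*

*(b) It stops at $x$ only if $\|P(\tau,x)\|<2\epsilon$ for some $\tau\in\mathbb R^k$.*

*Proof.* Given $x$, compute the shortest vector $e$ in the affine space $\{P(\tau,x):\tau\in\mathbb R^k\}$. Stop if $\|e\|<2\epsilon$. Otherwise return $u=-\epsilon e/\|e\|^2$, whose norm is at most $1/2$.

By orthogonality, $e^TP(\tau,x)=\|e\|^2$ for every $\tau$. Hence $G_\tau(x,u)=0$ for all $\tau$ at once. For $\tau$ as in (a), we have $|G_\tau|\le1/2$, and $G_\tau(x^*,\cdot)\equiv\epsilon$ at a zero $x^*$. ∎

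A learner with low regret must therefore approximately solve systems of bilinear equations.

**Theorem 8.** *There is a constant $\epsilon_0>0$ with the following property. Suppose that, for some polynomial $T(d)$, a polynomial-time learner for $\mathcal A=\mathbb R^{d\times d}$ guarantees $R_{T(d)}\le\epsilon_0T(d)$ for all $d$ and all $h_G$. Then $\mathrm{NP}=\mathrm{RP}$.*

*Proof sketch.* Let $\xi$ be a rescaling of the arm. The equations $\xi_i=\tau_i$ and $\tau_i\xi_i=1$ force $\tau_i=\pm1$, and clauses become linear equations in these signs. A solution with small constant error rounds to an assignment satisfying nearly all clauses, which is NP-hard to find. The full proof is in Appendix B.1. ∎

The difficulty is computational: by Theorem 2, the same instances admit regret $\tilde O(d^2\sqrt T)$.

## 5 An $L^{\Omega(g^2)}$ lower bound

If $\tau$ has $k$ coordinates, the interaction matrices of the constraints $s=G_\tau$ have the form $M_0+\sum_j\tau_jM_j$. Their span has game dimension at most $\sqrt{k+1}$. We show that $k$ coordinates suffice to hide a $k$-clique, with one real number naming each vertex.

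**Lemma 9.** *Let a graph on $\{1,\dots,N\}$ with at least one edge and an integer $2\le k\le N$ be given, and put $\epsilon=1/(128N^3k)$. One can construct in polynomial time a map $P$ as in Lemma 7, with $\tau\in\mathbb R^k$ and $d_X,m=O(k^2N^2)$, such that:*

*(a) if $\tau$ lists a $k$-clique, then $P(\tau,\cdot)$ has a zero in $X$ and has norm at most $1/4$ on $X$;*

*(b) if $\|P(\tau,x)\|<2\epsilon$ for some $\tau,x$, then the graph has a $k$-clique.*

*Proof.* The arm has one coordinate for each pair $1\le i<j\le k$ and each ordered pair $(v,w)$ of adjacent vertices. Put $\xi=kx$. Let $P_0(\tau,x)$ consist of the three families of entries

$$(\tau_i-v)\,\xi^{ij}_{vw},\qquad(\tau_j-w)\,\xi^{ij}_{vw},\qquad\sum_{(v,w)}\xi^{ij}_{vw}-1,$$

and set $P=P_0/(16Nk)$.

For (a), let $\xi^{ij}$ be the indicator of $(\tau_i,\tau_j)$. This is a zero of $P_0$, and $\|\xi\|\le k$. On all of $X$, the first two families have norm at most $Nk$ each. By Cauchy–Schwarz, the third has norm at most $Nk+k$. Thus $\|P_0\|\le4Nk$.

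For (b), we have $\|P_0\|<1/(4N^2)$. For each $i<j$, the entries of $\xi^{ij}$ sum to more than $1/2$, so some $\xi^{ij}_{vw}$ exceeds $1/(2N^2)$. The first two families then give $|\tau_i-v|<1/2$ and $|\tau_j-w|<1/2$. Hence the integers nearest to $\tau_1,\dots,\tau_k$ are pairwise adjacent. ∎

*Proof sketch of Theorem 1.* Take $k=g^2$. Lemmas 6, 7 and 9 reduce $k$-Clique to a learning problem of game dimension at most $g$. The size $L$ of this problem is polynomial in $N$, with degree independent of $k$. Under the randomized ETH, $k$-Clique requires time $N^{\Omega(k)}$. Appendix B.2 gives the full argument. ∎

## 6 A matching learner

Give $\mathcal F$ the Euclidean inner product on coefficients. Let $w(x,y)$ be the orthogonal projection of $(1,x,y,xy^T)$ onto $\mathcal F$. Then $f^Tw(x,y)=f(x,y)$ for $f\in\mathcal F$, and $\|w(x,y)\|^2\le4$.

Put $\lambda=\kappa\lceil\sqrt T\rceil$, $R=\kappa q$ and $\mathcal B=\{f\in\mathcal F:\|f\|\le R\}$. For a positive definite operator $\Sigma$ on $\mathcal F$, define

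$$p_\Sigma(x,y)=w(x,y)^T\Sigma^{-1}w(x,y),\qquad\Phi_\Sigma(x,f)=\min_{y\in D}(r+f)(x,y)-\frac{f^T\Sigma f}{4\lambda}.$$

**Algorithm 1.** Start with $\Sigma=I$, and repeat the following block until $T$ rounds have passed.

1. Choose an arm $x$ that maximizes $\max_{f\in\mathcal B}\Phi_\Sigma(x,f)$ to within $1/T$.
2. Play $x$ until $n\,p_\Sigma(x,\bar y)\ge1$, where $n$ is the current length of the block and $\bar y$ is its average outcome.
3. Add $n\,w(x,\bar y)w(x,\bar y)^T$ to $\Sigma$.

Appendix A proves the regret bound of Theorem 2 for this algorithm. The difficulty is to carry out step 1.

### 6.1 Computational tractability

We first show that a space with small game dimension has few interactions outside a small number of directions.

**Lemma 10.** *Let $g=g(\mathcal A)$. There are rational subspaces $U\subseteq\mathbb R^{d_X}$ and $W\subseteq\mathbb R^{d_D}$, each of codimension at most $g+1$, such that the forms $x^TMy$ with $M\in\mathcal A$, restricted to $U\times W$, span a space of dimension at most $g^2+2g$. The subspaces can be found deterministically in time $|\phi|^{O(g^2+1)}$.*

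*Proof.* Let $n=g+1$, and consider matrices $A,B$ with columns $A_1,\dots,A_n$ and $B_1,\dots,B_n$. The largest value $\rho$ of $\dim A^T\mathcal AB$ over rational $A,B$ is less than $n^2$.

Fix a pair attaining $\rho$. Choose basis elements $M_1,\dots,M_\rho$ of $\mathcal A$ and a set $I$ of $\rho$ positions such that the square matrix $(A_i^TM_lB_j)_{l\le\rho,\,(i,j)\in I}$ is invertible at this pair. After permuting the columns of $A$ and $B$, we may assume $(1,1)\notin I$.

Enlarge this square matrix by a row for an arbitrary $M\in\mathcal A$ and a column for position $(1,1)$. By maximality of $\rho$, its determinant vanishes identically in $A,B$. Expanding along the new row gives

$$\sum_{i,j}C_{ij}(A,B)\,A_i^TMB_j=0\qquad\text{for all }A,B\text{ and all }M\in\mathcal A.$$

The $C_{ij}$ are rational polynomials independent of $M$, and $C_{11}\ne0$ at our fixed pair.

At that pair, replace $A_1$ by $A_1+sx$ and $B_1$ by $B_1+ty$. Let $\mu_{ij}(x)$, $\nu_{ij}(y)$ and $\zeta_{ij}(x,y)$ be the coefficients of $s$, $t$ and $st$ in $C_{ij}$. The first two are linear forms. The coefficient of $st$ in the identity is

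$$C_{11}\,x^TMy+\sum_i\mu_{i1}(x)\,A_i^TMy+\sum_j\nu_{1j}(y)\,x^TMB_j+\sum_{i,j}\zeta_{ij}(x,y)\,A_i^TMB_j=0.$$

Let $U=\bigcap_i\ker\mu_{i1}$ and $W=\bigcap_j\ker\nu_{1j}$. On $U\times W$ the two middle sums vanish. The restriction of $M$ is therefore a linear function of $A^TMB$, which ranges over a space of dimension $\rho\le g^2+2g$.

It remains to find the pair. Each relevant minor is a polynomial of degree at most $2n^2$ in the entries of $A,B$. If it is nonzero, it stays nonzero when all variables outside one of its monomials are set to $0$. It is therefore nonzero at a point with at most $2n^2$ nonzero entries, all in $\{1,\dots,2n^2\}$.

Enumerate these points for $n=1,2,\dots$ until the largest dimension found is below $n^2$. This happens at $n=g+1\le d_X+1$, within the stated time. The forms $\mu_{i1},\nu_{1j}$ are first derivatives of explicit determinants, so they can be computed in polynomial time. ∎

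We combine this with a theorem of Grigoriev and Pasechnik. It is Theorem 1.2 of [14], applied to a sum of squares, together with their Remark 1.3.

**Theorem 11 ([14]).** *Given $m$ quadratic equations in $n$ real variables, with rational coefficients of total bit length $\ell_0$, one can decide whether they have a solution. If they do, one can approximate a solution to within $\eta$. The time required is $(2n)^{O(m)}\operatorname{poly}(\ell_0,\log(1/\eta))$.*

**Lemma 12.** *Step 1 of Algorithm 1 can be carried out in time $L^{O(g^2+1)}$.*

*Proof sketch.* Minimizing over the ball gives

$$\Phi_\Sigma(x,f)=a^Tx+c+\theta^Tx-\|b+\beta+M^Tx\|-\frac{f^T\Sigma f}{4\lambda}. \tag{2}$$

The vector $M^Tx$ has $d_D$ coordinates, each quadratic in the unknowns. We enumerate the component of $x$ in $U^\perp$ and the restriction of $M$ to $U\times W$ on a grid of dimension $O(g^2+1)$. Once these are fixed, the component of $M^Tx$ in $W$ is affine. At most $g+1$ quadratic coordinates remain, so Theorem 11 applies. The full proof is in Appendix A.1. ∎

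## 7 NP-hardness with one product

Game dimension is a property of the whole space of permitted interactions. One might hope that it is enough for each hypothesis to have a simple interaction. This fails already at rank one.

**Theorem 13.** *Unless $\mathrm{NP}=\mathrm{RP}$, there is no efficient learner for the class of hypotheses $h_G$ with*
$$G(x,u)=\theta^Tx+\beta^Tu+(\theta^Tx)(v^Tu),$$
*where $\theta,\beta,v$ are unknown.*

Deleting the last term returns us to the setting of [1]. If either $\theta$ or $v$ is known, the possible interactions span a space of game dimension at most $1$, and Theorem 2 applies. The proof is in Appendix B.3.

## 8 Discussion and open problems

Kosoy and Pathak ask which oracles, beyond planning, would guarantee efficient learning. Our examples exclude several candidates even on balls with a linear reward. In Theorem 8, planning, computing a worst-case outcome, and fitting a game to data by least squares are all easy. The learner may also be given the code of the stalling rule.

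Theorem 1 concerns the hardest spaces of a given game dimension, and particular spaces can be easier. It would be interesting to know which classes admit running time $F(g)\operatorname{poly}(L)$ for some function $F$. Theorem 3 lets each constraint be chosen freely from a linear space. When several constraints must share a parameter, Theorem 2 still applies to their span, but we have not classified the remaining cases.

## Appendix A. Regret analysis of the learner

We adapt the argument of [1, Appendix B].

**Counting blocks.** Throughout the run, $I\preceq\Sigma\preceq(1+4T)I$. A completed block multiplies $\det\Sigma$ by $1+n\,p_\Sigma(x,\bar y)\ge2$. Hence at most $J=q\log_2(1+4T)$ blocks are completed.

The function $p_\Sigma(x,\cdot)$ is convex and at most $4$. A block of length $n\ge2$ did not end after $n-1$ rounds, so

$$n\,p_\Sigma(x,\bar y_n)\le(n-1)\,p_\Sigma(x,\bar y_{n-1})+p_\Sigma(x,y_n)\le5. \tag{3}$$

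The same bound holds for $n=1$.

**Optimism.** Apply Lemma 4 at an optimal arm $x^\star$. This gives $f^\star\in h^\star$ with $\|f^\star\|_\infty\le\kappa$ and $\min_y(r+f^\star)(x^\star,y)=V^\star$.

For any $f$, signed averages of the values $f(\pm x,\pm y)$ show that $|c|$, $\|\theta\|$, $\|\beta\|$ and $\|M\|_{\rm op}$ are at most $\|f\|_\infty$. Thus $\|f^\star\|^2\le(3+d_X)\kappa^2\le2q\kappa^2$, and $f^\star\in\mathcal B$.

The variables $f^\star(x_t,y_t)$ are martingale differences bounded by $\kappa$. Apply Azuma's inequality with a union bound over the at most $T^2$ intervals of rounds. With probability at least $1-1/T$, the sum over every interval of length $n$ has square at most $2\kappa^2n\ln(2T^3)$.

On this event, each update adds $n f^\star(x,\bar y)^2\le2\kappa^2\ln(2T^3)$ to $f^{\star T}\Sigma f^\star$. So at all times
$$f^{\star T}\Sigma f^\star\le\kappa^2Z,\qquad Z=2q+2J\ln(2T^3).$$

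**Summing.** Since $(x^\star,f^\star)$ is a candidate in step 1, the chosen arm $x$ satisfies, for some $f$,

$$V^\star-\frac{\kappa^2Z}{4\lambda}-\frac1T\le\Phi_\Sigma(x,f)\le r(x,\bar y)+f^Tw(x,\bar y)-\frac{f^T\Sigma f}{4\lambda}\le r(x,\bar y)+\lambda p_\Sigma(x,\bar y).$$

The last step maximizes a concave quadratic in $f$. The reward of the block is $n\,r(x,\bar y)$. Multiply by $n$, use (3), and sum over the at most $J+1$ blocks. Outside the event, regret is at most $4T$. Therefore

$$R_T\le5\lambda(J+1)+\frac{T\kappa^2Z}{4\lambda}+5=O\big(\kappa q\sqrt T\log^2(2T)\big).\qquad∎$$

### A.1 Computational tractability and finite-precision implementation

*Proof of Lemma 12.* Put $\Gamma=6R^2T$ and $\eta=1/(4\Gamma T)$. On $X\times\mathcal B$, the function $\Phi_\Sigma$ is bounded in absolute value by $\Gamma$ and is $\Gamma$-Lipschitz in each argument.

Take $U,W$ from Lemma 10. Let $\mathcal F_0$ consist of the $f\in\mathcal F$ whose bilinear part vanishes on $U\times W$. Its codimension in $\mathcal F$ is at most $g^2+2g$. Let $x'$ be the component of $x$ orthogonal to $U$, and let $f'$ be the component of $f$ orthogonal to $\mathcal F_0$.

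Choose rational orthogonal bases for these two complements, with lengths in $[1/2,1]$. A *cell* is the subset of $X\times\mathcal B$ obtained by fixing the coordinates of $x'$ and $f'$ at multiples of $\eta/q$. There are at most $(4Rq/\eta+1)^{g^2+3g+1}$ cells to consider.

Rounding these coordinates toward zero does not increase $\|x\|$ or $\|f\|$, and moves each vector by at most $\eta$. So some cell contains a point whose value is within $2\Gamma\eta$ of the maximum of $\Phi_\Sigma$.

Fix a cell. Let $M'$ be the matrix of $f'$, and let $Q$ be the orthogonal projector onto $W$. Since $f-f'\in\mathcal F_0$ and $x-x'\in U$, we have $Q(M-M')^T(x-x')=0$. Hence, on the cell, $Q(b+\beta+M^Tx)$ equals the affine function
$$\Psi(x,f)=Q\big(b+\beta+M'^Tx+(M-M')^Tx'\big).$$

Let $e_1,\dots,e_l$ be a rational orthogonal basis of $W^\perp$, where $l\le g+1$. By (2), the cell contains a point with $\Phi_\Sigma\ge\omega$ exactly when its defining linear equations are solvable together with

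$$\begin{gathered}t_j=e_j^T(b+\beta+M^Tx)\quad(j\le l),\qquad s^2=\|\Psi(x,f)\|^2+\sum_j\frac{t_j^2}{\|e_j\|^2},\\ s\ge0,\qquad\|x\|^2\le1,\qquad\|f\|^2\le R^2,\qquad a^Tx+c+\theta^Tx-s-\frac{f^T\Sigma f}{4\lambda}\ge\omega.\end{gathered}$$

Combine the linear equations into one sum of squares. Turn each inequality into an equation using the square of a new variable. This leaves at most $g+7$ quadratic equations, to which Theorem 11 applies.

Try every cell and every multiple $\omega$ of $1/(4T)$ in $[-\Gamma,\Gamma]$, and keep a solution with the largest feasible $\omega$. If its arm is $x$, output a point of the grid $\frac{\eta}{2d_X}\mathbb Z^{d_X}$ within $\eta/2$ of $(1-\eta/2)x$. This point lies in $X$ and is within $\eta$ of $x$. The total loss is at most $3\Gamma\eta+1/(4T)=1/T$.

All arms lie on one fixed grid, so $\Sigma$ has bit length $\operatorname{poly}(L)$ throughout. Each call to Theorem 11 takes time $L^{O(g+1)}$, and there are $L^{O(g^2+1)}$ calls. ∎

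Steps 2 and 3 use only rational linear algebra. This completes the proof of Theorem 2.

## Appendix B. Hardness results

### B.1 Bilinear games

*Proof of Theorem 8.* Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses [15]. Fix $\epsilon\le\sqrt\delta/228$ with $1/\epsilon$ a positive integer, and put $\epsilon_0=\epsilon/4$.

Suppose the formula has $m_0$ clauses. Encode true by $1$ and false by $-1$. Give each clause two new sign variables, for a total of $n\le3m_0$ variables. Let $\Lambda_j(\tau)$ be the sum of the three literals and the two new variables of clause $j$, minus $1$. If the clause is satisfied, its new variables can be chosen to make $\Lambda_j=0$. If it is violated, then $\Lambda_j\le-2$.

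Put $\nu=\lceil\sqrt n\rceil$, so that $\nu^2\le12m_0$. With $\xi=\nu x$, define

$$P(\tau,x)=\frac1{12\nu}\Big((\xi_i-\tau_i)_{i\le n},\ (\tau_i\xi_i-1)_{i\le n},\ (\Lambda_j(\tau))_{j\le m_0}\Big).$$

Suppose the formula is satisfiable, and choose a sign vector $\tau$ with every $\Lambda_j(\tau)=0$. Then $\|P(\tau,x)\|=\frac{\sqrt2}{12}\|x-\tau/\nu\|$. This is at most $1/4$ on $X$ and vanishes at $\tau/\nu\in X$. So the rule of Lemma 7 hides $G_\tau$.

Conversely, suppose $\|P(\tau,x)\|<2\epsilon$ for some real $\tau$, and let $\sigma$ be a nearest sign vector. Since $\tau_i^2-1=(\tau_i\xi_i-1)-\tau_i(\xi_i-\tau_i)$, Cauchy–Schwarz gives

$$(\tau_i-\sigma_i)^2\le\frac{(\tau_i^2-1)^2}{1+\tau_i^2}\le(\xi_i-\tau_i)^2+(\tau_i\xi_i-1)^2.$$

Thus $\|\tau-\sigma\|^2+\sum_j\Lambda_j(\tau)^2<576\nu^2\epsilon^2$. Each $\Lambda_j$ involves five variables, and each variable occurs at most five times. Therefore

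$$\sum_j\Lambda_j(\sigma)^2\le6\sum_j\Lambda_j(\tau)^2+30\|\tau-\sigma\|^2<17280\,\nu^2\epsilon^2.$$

Every violated clause contributes at least $4$. So fewer than $51840\,\epsilon^2m_0\le\delta m_0$ clauses are violated. The rule therefore never stops on a no-instance.

Add unused arm coordinates so that $d_X=d_D=d=2n+m_0+1$. Run the learner against the rule for $T(d)$ rounds, and accept if the rule stops. By Lemma 6, this polynomial-time procedure accepts satisfiable formulas with probability at least $1/3$. It never accepts a no-instance. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

An efficient learner meets the assumption of Theorem 8 for a large enough polynomial $T(d)$. This completes the proof of Theorem 3.

### B.2 The exponent

*Proof of Theorem 1.* Fix $g\ge2$ and put $k=g^2$. Constants inside $O(\cdot)$ may depend on $k$. Suppose a learner as in the theorem exists.

Given an $N$-vertex graph, construct $P$ and $\epsilon$ from Lemma 9. Graphs with $N<k$ or no edges can be rejected at once. Let $\mathcal A$ be the span of the interaction matrices of the constraints $s=G_\tau$. Its dimension is at most $k+1<(g+1)^2$, so $g(\mathcal A)\le g$. With $\kappa=6$, we have $|\phi|=O(N^5)$. Also, $1/\epsilon$ and $\ell$ are $O(N^3)$.

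Put $E=(5\gamma+3)/\alpha$. Some horizon $T=O(N^E)$ makes the assumed regret at most $\epsilon T/4$, and then $L=O(N^E)$. By Lemmas 6, 7 and 9, the rule stops with probability at least $1/3$ if there is a $k$-clique, and never stops otherwise.

The simulation takes time polynomial in $L$ and the learner's running time, with an absolute degree $C$. For $k\ge1/c_0$, a constant number of repetitions therefore decides $k$-Clique with bounded error in time $O(N^{CEc_0k})$.

We finish with the standard reduction behind the lower bounds of [17]. By [16], the randomized ETH gives $\delta_0>0$ such that 3-colouring $n$-vertex graphs has no bounded-error algorithm with running time $O(2^{\delta_0n})$.

Split the $n$ vertices into $k$ nearly equal groups. Create a node for each proper colouring of a group, and join compatible colourings of different groups. The resulting graph has $N=O(3^{n/k})$ nodes. Its $k$-cliques correspond to the proper 3-colourings.

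We can thus decide 3-colourability in time $3^{2n/k}\operatorname{poly}(n)+O(3^{CEc_0n})$. For $c_0=\delta_0/(2CE)$ and all sufficiently large $k$, this is $O(2^{\delta_0n})$, a contradiction. ∎

### B.3 One product

*Proof of Theorem 13.* Take the equations $\Lambda_j=0$ of Appendix B.1, and replace their constant $1$ by a common new sign variable. Add unused variables so that the total number $n$ is a perfect square. We obtain a matrix $\Lambda$ with six entries $\pm1$ per row and zeros elsewhere. The formula is satisfiable exactly when $\Lambda\sigma=0$ for some $\sigma\in\{\pm1\}^n$, since we may negate $\sigma$ to make the new variable equal to $1$.

Let $\Pi$ be the orthogonal projector onto $\ker\Lambda$. Let $\Delta(x)$ be $xx^T$ with each diagonal entry replaced by $\|x\|^2/n$. This is the orthogonal projection of $xx^T$ onto the matrices with constant diagonal. Matrix norms below are Frobenius norms.

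Put $\eta=1/(400n^2)$ and $\epsilon=\eta/12$. The opponent's move is $u=(u_1,u_2)\in\mathbb R^n\times\mathbb R^{n\times n}$. The stalling rule computes

$$u(x)=(1+\eta)\big(\tfrac35\Pi x,\ \tfrac45\Delta(x)\big).$$

It returns this vector if $\|u(x)\|\le1-\epsilon$, and stops otherwise.

**A solution gives a hidden game.** Suppose $\Lambda\sigma=0$, and put $z=\sigma/\sqrt n$. Write $t=z^Tx$, $p_1=z^Tu_1$ and $p_2=z^Tu_2z$. Define

$$G(x,u)=\tfrac1{12}\Big((1+\eta)t-\tfrac53p_1-\tfrac45p_2+\tfrac{16}{15}\,t\,p_1\Big).$$

This has the required form. We have $|G|\le1/2$ because $|t|\le1$ and $p_1^2+p_2^2\le1$.

Since $\Pi z=z$ and $zz^T$ has constant diagonal, the move $u(x)$ has $p_1=\frac35(1+\eta)t$ and $p_2=\frac45(1+\eta)t^2$. Substituting gives $G(x,u(x))=0$. At the arm $z$,

$$G(z,u)=\tfrac1{12}\big(1+\eta-\tfrac35p_1-\tfrac45p_2\big)\ge\epsilon.$$

So the rule hides $G$.

**Stopping gives a solution.** If the rule stops at $x$, then

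$$\tfrac9{25}\|\Pi x\|^2+\tfrac{16}{25}\|\Delta(x)\|^2>\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge1-4\eta.$$

Both norms are at most $1$, so $\|\Pi x\|^2>1-12\eta$ and $\|\Delta(x)\|^2>1-7\eta$. By orthogonality, $\|x-\Pi x\|^2<12\eta$ and

$$\sum_i(x_i^2-1/n)^2=\|xx^T-\Delta(x)\|^2+\frac{(1-\|x\|^2)^2}{n}<19\eta.$$

Let $\sigma$ be a sign vector nearest to $x$. We have $|\sigma_i-\sqrt n\,x_i|\le n|x_i^2-1/n|$, and hence

$$\|\sigma-\sqrt n\,\Pi x\|<n\sqrt{19\eta}+\sqrt{12n\eta}<8n\sqrt\eta=\tfrac25.$$

Each row of $\Lambda$ has norm $\sqrt6$ and annihilates $\Pi x$. So each entry of $\Lambda\sigma$ is an integer of absolute value less than $2\sqrt6/5<1$. Thus $\Lambda\sigma=0$.

An efficient learner has $R_T\le\epsilon T/4$ at a polynomial horizon. By Lemma 6, running it against this rule decides satisfiability in polynomial time with one-sided error. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
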